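# Reaching consensus without indecomposability in mixed network coordination/anti-coordination games

Claude

*Autonomous unpublished manuscript*

**Abstract.** When coordinating and anti-coordinating players with binary actions interact on an undirected weighted graph, best responses may cycle forever. Arditti, Como, Fagnani and Vanelli proved that the equilibria in which the coordinating players agree are globally reachable if these players form a cohesive and indecomposable set.

We first derive the same conclusion from cohesiveness and a condition strictly weaker than indecomposability. We then give a graph-theoretic condition that is necessary and sufficient when there are at most three anti-coordinating players, pairwise non-adjacent. It is also exact on a class of graphs with arbitrarily many anti-coordinating players, including all forests, provided that these players are pairwise non-adjacent or the coordinating set is cohesive for both actions. Finally, for every fixed graph on the anti-coordinating players that has a link or at least four nodes, we show that deciding global reachability in weighted games is PSPACE-complete, even with threshold $1/2$ and a cohesive coordinating set.

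## I. Introduction

Network coordination games describe individuals who gain from acting like their neighbors, as in the adoption of a standard. Network anti-coordination games describe individuals who gain from acting differently, as in the use of a congested resource. On an undirected graph, a population of either type alone can always reach an equilibrium by best responses [2]. A mixed population need not even have a pure equilibrium.

Arditti, Como, Fagnani and Vanelli [1] studied the equilibria of the mixed game in which all coordinating players take the same action. Their main theorem states that these *consensus equilibria* can be reached from every configuration if the coordinating players form a set that is cohesive, in the sense of Morris [3], and indecomposable.

Indecomposability is a worst-case requirement. It lets each anti-coordinating player support both sides of a disagreement at once, whatever her own interest. As a result, on an unweighted graph with threshold $1/2$, a cohesive set is never indecomposable if each of its members has at least two anti-coordinating neighbors (Example 1).

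Our conditions take the incentives of the anti-coordinating players into account. Theorem 1 keeps cohesiveness and replaces indecomposability by a strictly weaker hypothesis, on arbitrary undirected graphs and with heterogeneous thresholds. Corollary 1 turns it into a spectral test for a family of regular networks.

Theorem 2 gives a necessary and sufficient condition for reaching the consensus equilibria that cohesiveness guarantees. It applies when there are at most three anti-coordinating players, pairwise non-adjacent. It also applies under a condition on the blocks of the graph that does not limit the number of such players.

Theorem 3 shows that both "three" and "non-adjacent" are sharp. For any other fixed graph on the anti-coordinating players, the problem for weighted games is PSPACE-complete.

### A. Related work

Indecomposability was developed in [4] for coordination games on directed graphs subject to an arbitrary external field. It was applied to directed signed networks in [5], which contains the most general version of the theorem of [1] that we know. That paper retains an indecomposability hypothesis. It also treats invariance of sets of equilibria, which we do not address. Further sufficient conditions for the existence of equilibria appear in [6], [7]. Deciding existence is NP-complete [8], and PSPACE-hardness results for best-response dynamics are known for general graphical games [9].

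Several of our tools have precedents. The sweeps in the proof of Theorem 1 are the monotone paths of [4], applied here to players of both types. Our frozen pairs describe the curb sets of [10], known as trap spaces in Boolean networks [11]. Other structural conditions relating attractors to trap spaces are given in [12], [13]. The alternation between extreme inputs in Lemma 2 is in the spirit of the analysis of monotone systems under negative feedback [14]. Our reduction uses the classical ring of three inverters, and it normalizes thresholds by adding a fixed neighbor, as in [7].

## II. Problem formulation

### A. Definition of the game

Let $\mathcal G=(\mathcal V,\mathcal E,W)$ be an undirected graph on $n$ nodes, where $W$ is symmetric and nonnegative with zero diagonal. The nodes are divided into a nonempty set $\mathcal R$ of *coordinators*, with $\delta_i=1$, and a set $\mathcal S$ of *anti-coordinators*, with $\delta_i=-1$. Player $i$ has a threshold $r_i\in(0,1)$, an action $x_i\in\{0,1\}$ and utility
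$$u_i(x)=\delta_i\sum_jW_{ij}\big((1-r_i)x_ix_j+r_i(1-x_i)(1-x_j)\big).$$
We write $x=(y,z)$, where $y=x|_{\mathcal R}$ and $z=x|_{\mathcal S}$.

Put $w_i^{U}=\sum_{j\in U}W_{ij}$, $w_i=w_i^{\mathcal V}$, $\theta_i^1=r_iw_i$ and $\theta_i^0=(1-r_i)w_i$. Let $w_i^a(x)$ be the weight of the links from $i$ to the players using action $a$. Then $a$ is a best response of $i$ exactly when
$$\delta_i\big(w_i^a(x)-\theta_i^a\big)\ge0. \tag{1}$$
We say that $i$ *prefers* $a$ if the inequality is strict.

A *move* is a switch by one player to a best response, with ties allowed as in [1]. A *path* is a sequence of moves. A set of configurations is *globally reachable* if some path leads into it from every configuration. Equivalently, best-response dynamics with uniformly random activation and tie-breaking visits the set almost surely from every start.

Let $\mathcal N_a$ be the set of pure Nash equilibria with $y=a\mathbf 1$, and let $\mathcal N_c=\mathcal N_0\cup\mathcal N_1$. Define
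$$\mathcal A^*=\{a:\ w_i^{\mathcal R}\ge\theta_i^a\text{ for all }i\in\mathcal R\},\qquad \mathcal N_*=\bigcup_{a\in\mathcal A^*}\mathcal N_a .$$
We call $\mathcal R$ *cohesive for* $a$ if $a\in\mathcal A^*$. If all thresholds equal $1/2$, then $\mathcal A^*$ is either empty or $\{0,1\}$.

The set $\mathcal R$ is *indecomposable* if it has no partition into nonempty sets $\mathcal R_0,\mathcal R_1$ such that
$$w_i^{\mathcal R_a}+w_i^{\mathcal S}\ge\theta_i^a\qquad\text{for }a=0,1\text{ and all }i\in\mathcal R_a. \tag{2}$$
In this notation, [1, Theorems 2 and 4] state that $\mathcal N_c$ is nonempty and globally reachable if $\mathcal A^*\neq\emptyset$ and $\mathcal R$ is indecomposable.

### B. Some examples

**Example 1.** Suppose that all links have weight one, $\mathcal A^*=\{0,1\}$, and $w_i^{\mathcal S}\ge2$ for all $i\in\mathcal R$. Then $\mathcal R$ is not indecomposable.

To see this, we use a theorem of Stiebitz [15]. If $f_0,f_1$ are nonnegative integer functions and each node $i$ of a graph has degree at least $f_0(i)+f_1(i)+1$, then the nodes can be divided into two nonempty parts so that each node $i$ in part $a$ has at least $f_a(i)$ neighbors in that part. On the graph induced by $\mathcal R$, take $f_a(i)=\lceil\theta_i^a\rceil-w_i^{\mathcal S}$. Cohesiveness for $1-a$ gives $f_a\ge0$, and
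$$f_0(i)+f_1(i)+1\le w_i+2-2w_i^{\mathcal S}\le w_i^{\mathcal R}.$$
The resulting partition satisfies (2).

**Example 2.** On the unweighted complete graph with threshold $1/2$, the set $\mathcal R$ is cohesive when $|\mathcal S|<n/2$. By Example 1, the theorem of [1] covers none of the cases $2\le|\mathcal S|<n/2$.

## III. Main results

We begin with a version of cohesiveness for sets containing players of both types.

**Definition 1 (factions and splits).** A possibly empty set $U\subseteq\mathcal V$ is an *$a$-faction* if
$$\delta_i(w_i^U-\theta_i^a)>0\quad(i\in U),\qquad\qquad w_i^U\le\theta_i^a\quad(i\in\mathcal R\setminus U). \tag{3}$$
A *split* consists of a $0$-faction $U_0$ and a $1$-faction $U_1$, disjoint from each other, such that for every $a\in\mathcal A^*$ the set $U_{1-a}$ contains some but not all coordinators.

In contrast with (2), an anti-coordinator supports at most one side of a split, and only if doing so is in her interest.

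**Theorem 1.** *If $\mathcal A^*\ne\emptyset$ and there is no split, then $\mathcal N_c$ is nonempty and globally reachable. If in addition $\mathcal A^*=\{0,1\}$, the coordinators can reach a consensus from any configuration within $3n$ moves.*

*Moreover, if $\mathcal A^*\neq\emptyset$ and $\mathcal R$ is indecomposable, then there is no split.*

**Example 3.** Consider an unweighted complete graph on which the coordinators share one threshold. An $a$-faction containing some but not all coordinators would satisfy $|U|-1>\theta_i^a\ge|U|$, which is impossible. So $\mathcal A^*\ne\emptyset$ alone implies global reachability. This covers Example 2 and shows that Theorem 1 is strictly stronger than the theorem of [1].

Theorem 1 also applies to sparse graphs.

**Corollary 1.** *Let all links have weight one and all thresholds equal $1/2$. Suppose that:*

- *$\mathcal R$ induces a $d$-regular graph, $d\ge1$, whose second largest adjacency eigenvalue is at most $\lambda d$, with $0\le\lambda<1$;*
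- *each coordinator has exactly $\varepsilon d$ neighbors in $\mathcal S$, with $0<\varepsilon\le1$;*
- *$\mathcal S$ is an independent set whose nodes have degree at most $k$.*

*Then $\mathcal N_c$ is globally reachable whenever*
$$\lambda+\frac{(\varepsilon+\lambda)^2}{1-\lambda}\le\frac{\varepsilon}{k}. \tag{4}$$

For instance, (4) holds for $\varepsilon=1/(4k)$ and $\lambda\le1/(12k^2)$. By Example 1, indecomposability fails in all these games once $\varepsilon d\ge2$.

We next turn to an exact condition.

**Definition 2 (barriers).** A pair $(U_0,U_1)$ of disjoint, possibly empty, subsets of $\mathcal V$ is *frozen* if, for $a=0,1$,
$$w_i^{U_a}>\theta_i^a\quad(i\in U_a\cap\mathcal R),\qquad\qquad w_i^{U_{1-a}}>\theta_i^{1-a}\quad(i\in U_a\cap\mathcal S). \tag{5}$$
A frozen pair is a *barrier* if $U_{1-a}$ contains a coordinator for every $a\in\mathcal A^*$.

Recall that a *block* of a graph is a maximal connected subgraph with no cut node of its own. We identify a block with its node set.

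**Definition 3 (tameness).** The graph $\mathcal G$ is *tame* if, for every block $B$ with at least three nodes, $B\cap\mathcal S$ is independent and either $|B\cap\mathcal S|\le2$ or the submatrix of $W$ indexed by $(B\cap\mathcal R)\times(B\cap\mathcal S)$ has rank one.

Every graph in which no cycle passes through two anti-coordinators is tame. In particular, forests are tame. One also obtains a tame graph by joining an arbitrary graph of coordinators completely, with unit weights, to an independent set of anti-coordinators.

**Theorem 2.** *Assume that either*

*a) $\mathcal S$ is independent and $|\mathcal S|\le3$, or*

*b) $\mathcal G$ is tame.*

*Then $\mathcal N_*$ is globally reachable if and only if there is no barrier. Moreover, $\mathcal N_*=\mathcal N_c$ whenever $\mathcal S$ is independent or $\mathcal A^*=\{0,1\}$.*

Cohesiveness is not assumed here. If $\mathcal A^*=\emptyset$, then $(\emptyset,\emptyset)$ is a barrier.

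**Example 4.** Let $\mathcal R=\{1,\dots,5\}$ and $\mathcal S=\{6\}$, with all thresholds $1/2$ and links
$$W_{12}=5,\qquad W_{23}=W_{34}=W_{25}=W_{56}=2,\qquad W_{36}=1.$$
Here $\mathcal A^*=\{0,1\}$ and $(\{1,2\},\{3,4,6\})$ is a split, so Theorem 1 does not apply. In a frozen pair, $6\in U_a$ would force $5\in U_{1-a}$ and hence $6\in U_{1-a}$. So neither set contains $6$, and (5) then forces each nonempty $U_a$ to contain $2$. There is no barrier, and $\mathcal N_c$ is globally reachable by Theorem 2.

For a fixed unweighted graph $F$, let $\mathrm{REACH}(F)$ be the problem of deciding whether $\mathcal N_c$ is globally reachable in a game where $\mathcal S$ induces a weighted copy of $F$. Weights and thresholds are rational numbers written in binary.

**Theorem 3.** *If $F$ has no links and at most three nodes, then $\mathrm{REACH}(F)$ is in coNP. For every other $F$ it is PSPACE-complete, even when all thresholds equal $1/2$ and $\mathcal A^*=\{0,1\}$.*

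Consequently, unless $\mathrm{NP}=\mathrm{PSPACE}$, case a) of Theorem 2 extends to no further graph $F$. This remains true if barriers are replaced by any other obstructions of polynomial size that can be verified in polynomial time.

## IV. Outline of proofs and extensions

Complete proofs are in the Appendix. By symmetry of $W$, the function
$$H(x)=\frac12\sum_{i,j}W_{ij}x_ix_j-\sum_i\theta_i^1x_i$$
satisfies $H(1,x_{-i})-H(0,x_{-i})=w_i^1(x)-\theta_i^1$. A coordinator can therefore switch exactly when this does not decrease $H$, and an anti-coordinator exactly when this does not increase $H$. This gives the following fact, already used in [1].

**Lemma 1.** *From any configuration, moves of $\mathcal S$ alone lead to one in which all anti-coordinators best respond. In particular, for $a\in\mathcal A^*$, the set $\mathcal N_a$ is reachable from every $(a\mathbf1,z)$.*

For Theorem 1, we let all players move toward one action for as long as possible, and then toward the other. If this fails to give a suitable consensus, the players left behind form a split.

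For Theorem 2, an induction over blocks requires a wider model. A *threshold system* on $\mathcal G$ is given by arbitrary real numbers $t_i^0,t_i^1$, and it allows $i$ to switch to $a$ exactly when $\delta_iw_i^a(x)\ge t_i^a$. The game is the case $t_i^a=\delta_i\theta_i^a$.

A *sink* is a minimal nonempty set $C$ of configurations that no move leaves. Every configuration leads to a sink, and any two configurations of a sink lead to each other. Let $U_a(C)$ be the set of players who play $a$ throughout $C$. The players outside $U_0(C)\cup U_1(C)$ are *free*. We call $C$ *regular* if:

- **(R1)** no member of $U_0(C)\cup U_1(C)$ can switch at any configuration, in $C$ or not, where $U_0(C)$ plays $0$ and $U_1(C)$ plays $1$;
- **(R2)** for each $a$, there is a configuration in $C$ where all free coordinators play $a$.

**Proposition 1.** *Every sink of a threshold system on a tame graph is regular.*

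**Proposition 2.** *If $\mathcal S$ is independent and $|\mathcal S|\le3$, every sink of the game is regular.*

The difficulty in Proposition 2 is that three anti-coordinators might take turns switching without ever agreeing. A max-min argument on $H$ rules this out. With a fourth anti-coordinator, or with a link between two of them, one can enforce mutually exclusive phases. For Theorem 3 we use these phases as a clock to simulate a pebble game.

Part of Theorem 1 extends to the directed signed games of [5]. There the actions are $\pm1$, the utilities are $u_i=x_i(h_i+\sum_jW_{ij}x_j)$, and $W$ is a real matrix with zero diagonal, nonnegative on $\mathcal R\times\mathcal R$. Put $h_i^\pm=h_i\pm\sum_{j\in\mathcal S}|W_{ij}|$. Following [4, Definition 1], $\mathcal R$ is $(h^-,h^+)$-indecomposable if it has no partition into nonempty sets with $w_i^{\mathcal R_\pm}\pm h_i^\pm\ge w_i^{\mathcal R_\mp}$ for both signs and all $i\in\mathcal R_\pm$.

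**Proposition 3.** *In such a game, suppose that there are no disjoint sets $U_+,U_-$, both meeting $\mathcal R$, such that each member of $U_\pm$ prefers $\pm1$ when exactly the members of $U_\pm$ play it. Then a consensus on $\mathcal R$ is reachable from every configuration within $2n$ moves. The hypothesis holds whenever $\mathcal R$ is $(h^-,h^+)$-indecomposable.*

## V. Conclusion

On undirected graphs, indecomposability can be replaced by the absence of splits. The absence of barriers characterizes global reachability of $\mathcal N_*$ on tame graphs and for at most three non-adjacent anti-coordinators. For every other fixed graph on $\mathcal S$, the weighted problem is PSPACE-complete. Our reduction uses weights of very different sizes, and we leave open the complexity for unweighted graphs.

## Appendix

*Notation for proofs.* We write $w_i^{T,a}(x)$ for the weight of the links from $i$ to the members of $T$ playing $a$. To *raise* or *lower* a player is to move her to $1$ or $0$, unless she is already there.

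### Proof of Lemma 1

Strictly improving moves of anti-coordinators strictly decrease $H$, so any sequence of them terminates. If $y=a\mathbf1$ with $a\in\mathcal A^*$, every coordinator has $w_i^a(x)\ge w_i^{\mathcal R}\ge\theta_i^a$, whatever $z$ is. ∎

### Proof of Theorem 1

An *$a$-sweep* is a maximal path in which every move is a switch to $a$. It has at most $n$ moves. At its end, all members of the set $U$ of players at $1-a$ prefer $1-a$.

Suppose that every coordinator playing $a$ best responds at the start of the sweep. This remains true throughout, since the weights $w_i^a$ do not decrease. Hence $w_i^U\le\theta_i^{1-a}$ for $i\in\mathcal R\setminus U$, and $U$ is a $(1-a)$-faction. The supposition holds, in particular, just after a $(1-a)$-sweep.

From any configuration, perform a $0$-sweep, a $1$-sweep ending at $x^+$, and a $0$-sweep ending at $x^-\le x^+$. The players at $0$ in $x^+$ form a $0$-faction $U_0$. The players at $1$ in $x^-$ form a $1$-faction $U_1$ disjoint from $U_0$.

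Let $\mathcal A^*=\{0,1\}$. Since there is no split, one of these factions contains no coordinator. Thus $y^+=\mathbf1$ or $y^-=\mathbf0$, and Lemma 1 applies. The sweeps use at most $3n$ moves.

Otherwise, by symmetry, let $\mathcal A^*=\{1\}$. Since there is no split, $y^+$ is $\mathbf1$ or $\mathbf0$. In the first case Lemma 1 applies. In the second, move from $x^+$ to a configuration $(\mathbf0,z)$ at which all anti-coordinators best respond. Either it belongs to $\mathcal N_0$, or some coordinator prefers $1$. In that event, perform a $1$-sweep beginning with her, followed by a $0$-sweep. No coordinator plays $1$ at the start, so we again obtain disjoint factions. The new $U_0$ omits a coordinator, and hence contains none. So the $1$-sweep ended with $y=\mathbf1$, and Lemma 1 applies.

Finally, if $\mathcal A^*\ne\emptyset$, a split provides an $a$-faction $U$, for some $a$, that contains some but not all coordinators. Put $\mathcal R_a=\mathcal R\cap U$ and $\mathcal R_{1-a}=\mathcal R\setminus U$. By (3),
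$$w_i^{\mathcal R_a}+w_i^{\mathcal S}\ge w_i^U>\theta_i^a\quad(i\in\mathcal R_a),$$
$$w_i^{\mathcal R_{1-a}}+w_i^{\mathcal S}\ge w_i-w_i^U\ge\theta_i^{1-a}\quad(i\in\mathcal R_{1-a}).$$
So (2) holds and $\mathcal R$ is not indecomposable. ∎

### Proof of Corollary 1

Since $\varepsilon\le1$, we have $\mathcal A^*=\{0,1\}$. Suppose that $(U_0,U_1)$ is a split. Put $A_a=U_a\cap\mathcal R$, $\alpha_a=|A_a|/|\mathcal R|>0$ and $\mu_a=1-2\alpha_a$. Let $\tau_ad|\mathcal R|$ be the number of links between $A_a$ and $U_a\cap\mathcal S$.

Decomposing the indicator of $A_a$ into a constant vector and a vector orthogonal to it gives
$$\sum_{i\in A_a}w_i^{A_a}\le d|\mathcal R|\,\alpha_a\big(\alpha_a+\lambda(1-\alpha_a)\big).$$
Summing the inequalities $w_i^{U_a}>(1+\varepsilon)d/2$ over $A_a$, we obtain
$$\tau_a>\frac{\alpha_a}{2}\big(\varepsilon-\lambda+(1-\lambda)\mu_a\big)=\frac{\varepsilon-\lambda+(1-\varepsilon)\mu_a-(1-\lambda)\mu_a^2}{4}. \tag{6}$$
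Since $\tau_a\le\varepsilon\alpha_a$, this implies $\mu_a<(\varepsilon+\lambda)/(1-\lambda)$. Disjointness gives $\mu_0+\mu_1\ge0$, so the same bound holds for $|\mu_a|$. Adding (6) for $a=0,1$ yields
$$2(\tau_0+\tau_1)>\varepsilon-\lambda-\frac{(\varepsilon+\lambda)^2}{1-\lambda}.$$

On the other hand, an anti-coordinator $s\in U_a$ has at most $(w_s-1)/2\le(1-1/k)w_s/2$ neighbors in $U_a$. She belongs to only one of the two factions, and $\sum_{s\in\mathcal S}w_s=\varepsilon d|\mathcal R|$. Hence $2(\tau_0+\tau_1)\le\varepsilon-\varepsilon/k$. The two bounds contradict (4), so Theorem 1 applies. ∎

### Aligning the players of a block

Consider a threshold system. Let $T$ be a set of nodes with no neighbor outside $T$ except a node $v$. A configuration of $T$ is *ripe for $x_v=a$* if no path within $T$, with $x_v$ held at $a$, takes $\delta_vw_v^{T,1-a}$ above its initial value. A ripe configuration can always be reached, by maximizing this quantity over the reachable configurations of $T$. From then until $v$ first switches, $T$ cannot give her a greater incentive to switch.

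Let $C$ be a sink, and let $B$ be either a block or all of $\mathcal V$. Call $x\in C$ *$a$-extreme* if it maximizes $w_i^{B\cap\mathcal S,a}$ over $C$ for all $i\in B\cap\mathcal R$ simultaneously.

**Lemma 2.** *Suppose that $B\cap\mathcal S$ is independent and that $C$ contains an $a$-extreme configuration for some $a$. Then, for each action, $C$ contains a configuration in which all free players of $B$ take that action.*

*Proof.* For $v\in B$, let $T_v$ be the union of the components of $\mathcal G-B$ adjacent to $v$. These sets are disjoint, and $T_v$ has no outside neighbor other than $v$. We use two steps.

*Step A. From an $a$-extreme configuration, all free coordinators of $B$ can be brought to $a$ without moving $B\cap\mathcal S$.*

Make $T_v$ ripe for each coordinator $v\in B$ playing $1-a$. Then switch coordinators of $B$ to $a$ for as long as possible, and let $D$ be the set of those left at $1-a$. Suppose that on some subsequent path $v$ is the first member of $D$ to switch. At that moment, none of
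$$w_v^{B\cap\mathcal R,a},\qquad w_v^{B\cap\mathcal S,a},\qquad w_v^{T_v,a}$$
exceeds its value at the start of that path. This follows, respectively, from the choice of $v$, from extremality and from ripeness. But $v$ could not switch at the start, a contradiction. So $D$ contains no free player.

*Step B. If all free coordinators of $B$ play $a$, any free anti-coordinator $s\in B$ can be brought to $1-a$ by moves in $T_s\cup\{s\}$.*

If $s$ plays $a$, make $T_s$ ripe. All her neighbors in $B$ are coordinators, so $w_s^{B,1-a}$ is at its minimum over $C$. If she could not switch now, she never could, and she would not be free.

After Steps A and B, all free anti-coordinators of $B$ play $1-a$, so the configuration is $(1-a)$-extreme. Step A then brings all free players of $B$ to $1-a$. Applying Step B and Step A once more brings them all to $a$. ∎

An extreme configuration exists in each of the following cases.

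1. *The free anti-coordinators of $B$ all agree at some configuration of $C$.* That configuration is extreme.
2. *There are at most two of them.* If there are two, they agree just before or just after either one switches, so case 1 applies.
3. *The submatrix in Definition 3 has rank one.* Write $W_{is}=\alpha_i\beta_s$ with nonnegative factors, and maximize $\sum_s\beta_sx_s$ over $C$.

Thus Lemma 2 applies to every block of a tame graph, except a single link between two anti-coordinators.

### Proof of Proposition 1

*Property (R1).* Let $v\in U_a(C)$. Her incentive to switch is greatest when all her free neighbors play $b$, where $b=1-a$ if $v\in\mathcal R$ and $b=a$ if $v\in\mathcal S$.

For each block containing $v$, some configuration of $C$ has all her free neighbors in that block at $b$. This is trivial for a single link and follows from Lemma 2 otherwise. Apart from $v$, these blocks lie in distinct components of $\mathcal G-v$. The components evolve independently, because $x_v$ is constant on $C$. Hence one configuration of $C$ has all her free neighbors at $b$. She cannot switch there, which proves (R1).

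*Property (R2).* By symmetry it suffices to treat action $1$. We use induction on $n$, noting that induced subgraphs of tame graphs are tame. Players who are not free can be deleted by absorbing their contributions into the numbers $t_i^a$, and distinct components evolve independently. So assume that $\mathcal G$ is connected and all players are free. The case $n=1$ is trivial.

Choose an end block $B$ and a node $u\in B$ such that $T=B\setminus\{u\}$ has no neighbor outside $B$. We claim that there are configurations $\xi^0,\xi^1,\eta^0,\eta^1$ of $T$ such that:

- (i) $\xi^a$ is ripe for $x_u=a$, and $(x_u,x|_T)=(a,\xi^a)$ occurs in $C$;
- (ii) with $x_u=a$, moves in $T$ lead from $\xi^{1-a}$ to $\eta^a$, and from $\eta^a$ to $\xi^a$;
- (iii) all coordinators of $T$ play $1$ in $\eta^1$, and also in $\eta^0$ if $u\in\mathcal S$.

Note that (i) implies that $(1-a,\xi^a)$ also occurs in $C$. Indeed, take a path from the configuration in (i) to the first switch of $u$, and omit the moves in $T$. By ripeness, the switch remains possible.

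To prove the claim, suppose first that $B=\{u,s\}\subseteq\mathcal S$. Since $s$ is free and $u$ is her only neighbor, $s$ can move to $1-a$ whenever $x_u=a$. Let $\xi^a=\eta^a$ be a ripe configuration reached from $x_s=1-a$. Properties (i)–(iii) follow.

Otherwise, Lemma 2 gives a configuration of $C$ in which all of $B$ plays $a$. Use Step B to switch the anti-coordinators of $T$ to $1-a$. If $u\in\mathcal R$, go on to switch coordinators of $T$ to $1-a$ for as long as possible. All these moves are in $T$. Call the result $\xi^a$.

This configuration is ripe. If $u\in\mathcal S$, all her neighbors in $T$ play $a$. If $u\in\mathcal R$, none of the players of $T$ left at $a$ can be the first of them to switch while $x_u=a$. This proves (i).

At $(1-a,\xi^a)$, all anti-coordinators of $B$ play $1-a$. Step A then brings all of $B$ to $1-a$ by moves in $T$, and from there the construction leads to $\xi^{1-a}$. So (ii) and (iii) hold with $\eta^1=\mathbf1$ and $\eta^0=\xi^1$. The claim is proved.

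Define a threshold system on $\mathcal G-T$ by replacing $t_u^{1-a}$ with
$$t_u^{1-a}-\delta_uw_u^{T,1-a}(\xi^a),\qquad a=0,1.$$
Lift each of its configurations $x'$ to $(x',\eta^{x'_u})$. By (ii), every move of the reduced system lifts to a path of the original one, and some lifted configuration lies in $C$. Hence the reduced system has a sink $C'$ whose lift is contained in $C$.

All players of the reduced system are free in $C'$. To see this, take $x'\in C'$ and start the original system at $(x',\xi^{x'_u})\in C$. By (R1) for $C'$, no member of $U_0(C')\cup U_1(C')$ other than $u$ can be the first of this set to switch. By (R1) and ripeness, neither can $u$. Since all players are free in $C$, the set is empty.

By induction, all coordinators play $1$ at some $x'\in C'$. By (iii), the same holds at its lift. ∎

### Proof of Proposition 2

If $C$ has an extreme configuration for $B=\mathcal V$, Lemma 2 gives two configurations of $C$ in which all free players play $0$ and $1$, respectively. This proves (R2). It also proves (R1), since the incentive of each non-free player to switch is greatest at one of the two.

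It remains to exclude the case in which there are three anti-coordinators, all are free, and $z$ never equals $000$ or $111$ on $C$.

Let $\Psi(y)=\min_zH(y,z)$, and let $Z(y)$ be the set of minimizers. Since $\mathcal S$ is independent, $Z(y)$ is the product of the anti-coordinators' best-response sets. Each of its elements can be reached from any $z$ while $y$ stays fixed. Let $\Psi^*$ be the maximum of $\Psi(y)$ over the profiles $y$ occurring in $C$.

*Step I. There are $y^-\le y^+$ and $z^-\le z^+$, with $z^-\ne z^+$, such that*
$$z^+\in Z(y^-),\qquad z^-\in Z(y^+),\qquad (y^-,z^-),\ (y^+,z^+)\in C. \tag{7}$$

Take $(y,z)\in C$ with $H(y,z)=\Psi(y)=\Psi^*$. If $Z(y)\ne\{z\}$, set $y^\pm=y$ and choose two elements of $Z(y)$ that differ in one entry.

Otherwise, follow a path until the first configuration $(y',z)$ with $Z(y')\ne\{z\}$. Such a path exists because the anti-coordinators are free. Only coordinators have moved so far, so $H$ has not decreased, and $\Psi=H=\Psi^*$ at all earlier configurations of the path. Rename the last of these $(y,z)$, and choose $z'\in Z(y')\setminus\{z\}$. Then $(y',z')\in C$ and
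$$H(y,z')\ge\Psi(y)=\Psi^*\ge\Psi(y')=H(y',z').$$
So the coordinator who moved last can switch back at $(y',z')$, and $(y,z')\in C$.

Best responses of anti-coordinators are nonincreasing in $y$, and $Z(y)=\{z\}$. Hence $z'\le z$ if $y'\ge y$, and $z'\ge z$ if $y'\le y$. In either case, the configurations $(y,z')$ and $(y',z)$ give (7).

*Step II.* Since $000$ and $111$ do not occur, we can label the anti-coordinators $s_1,s_2,s_3$ so that $z^-=100$ and $z^+=110$.

From $(y^+,110)$, raise coordinators for as long as possible, reaching $(\overline y,110)$. Action $0$ is a best response of $s_2$ at $y^+$, hence also at $\overline y$. As $000$ cannot be reached, $s_1$ prefers $1$ at $\overline y$.

From $(y^-,100)$, lower coordinators for as long as possible, reaching $(\underline y,100)$. Action $1$ is a best response of $s_2$ there. As $111$ cannot be reached, $s_3$ prefers $0$ at $\underline y$.

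Consider the set
$$Q=\{(y,z):\ \underline y\le y\le\overline y,\ z\in\{100,110\}\}.$$
Throughout $Q$, player $s_1$ prefers $1$ and player $s_3$ prefers $0$. Likewise, coordinators with $\overline y_i=0$ prefer $0$, and those with $\underline y_i=1$ prefer $1$. Thus no move leaves $Q$. Since $Q$ meets $C$, it contains $C$. Then $s_1$ is not free, a contradiction. ∎

### Proof of Theorem 2

By (1), condition (5) says exactly that no move leaves the set of configurations in which $U_0$ plays $0$ and $U_1$ plays $1$. For a barrier, this set is disjoint from $\mathcal N_*$, which is therefore not globally reachable.

Conversely, suppose that there is no barrier, and let $C$ be a sink. It is regular by Proposition 1 or 2. By (R1), the pair $(U_0(C),U_1(C))$ is frozen. So $U_{1-a}(C)$ contains no coordinator for some $a\in\mathcal A^*$. By (R2), $C$ contains a configuration $(a\mathbf1,z)$, and by Lemma 1 it meets $\mathcal N_a$. Thus every sink meets $\mathcal N_*$, which is globally reachable.

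The equality $\mathcal N_*=\mathcal N_c$ is immediate if $\mathcal A^*=\{0,1\}$. If $\mathcal S$ is independent and $(a\mathbf1,z)$ is an equilibrium, every non-isolated anti-coordinator plays $1-a$. Then (1) gives $w_i^{\mathcal R}\ge\theta_i^a$ for all $i\in\mathcal R$, so $a\in\mathcal A^*$. ∎

### Proof of Theorem 3

If $F$ has no links and at most three nodes, Theorem 2 shows that a negative answer is certified by a barrier, which can be checked in polynomial time. In general, reachability from each configuration can be decided in nondeterministic polynomial space. So the problem is in PSPACE by Savitch's theorem.

For hardness we use the pebble game on a directed acyclic graph with nodes $1,\dots,m$ in topological order and target $m$. Initially there are no pebbles. A pebble may be removed at any time, and one may be placed on a node whose predecessors all carry pebbles. Given $1\le k\le m$, it is PSPACE-complete to decide whether the target can be pebbled with at most $k$ pebbles present at any time ([16]; see [17] for this formulation).

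Until Step V, we specify a number $\theta_i>0$ for each player in place of $r_i$. A coordinator prefers $1$ when $w_i^1>\theta_i$, and an anti-coordinator prefers $1$ when $w_i^1<\theta_i$. No ties will occur. We use a player's name also for her action.

By "$i$ is *attached* to $j$ with weight $L$" we mean $W_{ij}=L$ and $\theta_i=L-\frac12$. In Steps I–III, the other links of an attached player always weigh at most $L-1$ in total. So she prefers the action of $j$ if she coordinates, and the opposite action otherwise. Put $K=2m(k+1)$.

**Step I: the board.** For each node $v$, create coordinators $p_v$ (the pebble) and $e_v$ (its selector), linked with weight $1$. For each arc $u\to v$, link $p_u$ and $p_v$ with weight $4^{-v}$. Link a further coordinator $g$ to $p_m$ with weight $4^{-m-1}$. If $v$ has $\nu_v$ predecessors, set
$$\theta_{p_v}=\Gamma+(\nu_v-\tfrac12)4^{-v},$$
where the integer $\Gamma$ is chosen below.

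The fractional links at $p_v$ weigh at most $v4^{-v}\le1/4$ in total. Those leading to successors or to $g$ weigh less than $4^{-v}/3$ in total. Therefore:

- if her integer links contribute less than $\Gamma$ to $w^1_{p_v}$, she prefers $0$;
- if they contribute exactly $\Gamma$, she prefers $1$ precisely when $p_u=1$ for all predecessors $u$ of $v$.

Define the *load* $\ell=\sum_v(p_v+ke_v)$, so that $\ell<K$.

We now add one of two clocks. The *core* consists of the board and the clock, without $g$. Each clock will have the following properties.

- **(N)** There is an initial configuration of the core, without pebbles, from which every path obeys this rule. Whenever $p_v$ switches to $1$, her selector and her predecessors play $1$, and there is an earlier time, with $\ell\le2k-1$, since which no selector has switched to $1$.
- **(Y)** From any configuration, moves in the core can remove all pebbles and then reproduce any legal pebbling that uses at most $k$ pebbles.

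At the earlier time in (N), $e_v$ already played $1$. It was thus the only selector at $1$, and at most $k-1$ pebbles were present. Since then no pebble other than $p_v$ can have been placed. So every path in (N) traces a legal pebbling with at most $k$ pebbles.

**Step II: two adjacent anti-coordinators.** Take anti-coordinators $s_1,s_2$, a coordinator $f$, and $\Gamma=2$. Link $s_1$ to each $p_v$ with weight $1$, to each $e_v$ with weight $k$, and to $s_2$ with weight $K$. Attach $f$ to $s_1$ and each $e_v$ to $s_2$, all with weight $K$. Set $\theta_{s_1}=2k-\frac12$ and $\theta_{s_2}=\frac12$. Then:

- $s_1$ prefers $1$ exactly when $s_2=f=0$ and $\ell\le2k-1$;
- $s_2$ prefers $1$ exactly when $s_1$ and all selectors play $0$.

For (N), start with all players at $0$. Then $s_1$ and $s_2$ never both play $1$. A pebble $p_v$ can be placed only when $s_1=e_v=1$ and her predecessors play $1$. A selector can switch to $1$ only when $s_2=1$. The last switch of $s_1$ to $1$ provides the required time.

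For (Y), we can always arrange $s_1=f=0$: if $s_1=1$, raise $f$ and lower $s_1$; then lower $f$. Pebbles can now be removed at will. To make a legal placement on $v$ when at most $k-1$ pebbles are present, proceed as follows.

1. If $s_2=0$, lower all selectors and raise $s_2$.
2. Raise $e_v$, lower $s_2$, and lower the other selectors.
3. Raise $s_1$, raise $p_v$, and return to $s_1=f=0$.

**Step III: four non-adjacent anti-coordinators.** Take anti-coordinators $s_1,\dots,s_4$, coordinators $f$ and $c_j,d_j$ for $j=1,2,3$, and $\Gamma=5$. Write $s_0$ for $s_3$. Add the following links.

- Link each $p_v$ to $s_1$ and to $s_2$ with weight $2$, and to $c_1$ with weight $1$.
- Link each $e_v$ to $c_1$ with weight $k$, and attach it to $s_3$ with weight $K$.
- For $j\le3$, attach $s_j$ to $d_j$ with weight $K^2$, and $d_j$ to $c_j$ with weight $K^3$.
- Link $c_j$ to $s_{j-1}$ with weight $K$, and to $s_4$ with weight $K^3+2k-K$. Set $\theta_{c_j}=K^3+2k-\frac12$.
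- Attach $s_4$ and $f$ to each other with weight $K^4$.

The players $s_4$ and $f$ play matching pennies, so their moves alone can bring $s_4$ to either action. The preferences of $c_j$ are as follows.

- If $d_j=s_4$, she prefers this common action.
- If $d_j=0$ and $s_4=1$, she prefers $1$ exactly when $s_{j-1}=1$.
- If $d_j=1$ and $s_4=0$, she prefers $0$ exactly when $s_{j-1}=0$ and, in the case $j=1$, also $\ell\le2k-1$.

Call the triple $(c_j,d_j,s_j)$ *stage $j$*. It is *at rest* if $c_j=d_j=s_{j-1}\ne s_j$, and then none of its players can move. It is *active* if, for some $a$, we have $s_j=s_{j-1}=a$ and
$$(c_j,d_j)\in\{(1-a,1-a),\ (a,1-a),\ (a,a)\}.$$
Suppose that one stage is active and the other two are at rest. The active stage remains active until $s_j$ switches, which requires $(c_j,d_j)=(a,a)$. It is then at rest, and the cyclically next stage becomes active, in the first of the three listed states.

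For (N), start with an empty board and $s_1s_2s_3=010$, with stages 2 and 3 at rest and $c_1=d_1=1$. The word $s_1s_2s_3$ can then change only in the cyclic order
$$010,\ 110,\ 100,\ 101,\ 001,\ 011.$$
A placement requires $s_1=s_2=1$, so it occurs in phase $110$. There $c_1=0$, so the placement also requires the selector and the predecessors to play $1$. During the preceding phase $010$, player $c_1$ switched to $0$ while $d_1=1$, and at that time $\ell\le2k-1$. Since then $s_3=0$, so no selector has switched to $1$.

For (Y), to *fire* stage $j$ means to bring $c_j$ and then $d_j$ to the action of $s_{j-1}$, and then $s_j$ to the opposite action. With the help of $s_4$, this is possible from any configuration, except perhaps when $j=1$, $s_3=0$ and $\ell\ge2k$.

Firing stages 2 and 3 gives phase $101$ or $010$. In the latter case, lower all pebbles and selectors and fire stages 1, 2, 3, which gives $101$. In phase $101$, pebbles can be removed at will. To make a legal placement on $v$ when at most $k-1$ pebbles are present, proceed as follows.

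1. Raise $e_v$, fire stages 1, 2, 3 to reach $010$, and lower the other selectors.
2. Fire stage 1, reaching $110$ with $c_1=0$, and raise $p_v$.
3. Fire stages 2 and 3 to return to $101$.

**Step IV: general $F$, and spreading the result.** If $F$ has a link, use Step II with that link as $s_1s_2$. Otherwise $F$ has at least four nodes, and we use Step III. Add the remaining nodes of $F$ to the core, with $\theta_i=\frac12$. Give the remaining links of $F$ positive weights whose total is less than $\frac12$. The clock is unaffected, because its weights are integers and its thresholds are half-integers.

Let the core have $n_0$ players, and let $\Lambda$ be the least integer exceeding $2\theta_i$ for all of them. Add a coordinator $h$, linked to each core player with weight $\Lambda$ and to $g$ with weight $3n_0\Lambda$. Set $\theta_h=2n_0\Lambda$ and $\theta_g=\frac12\,4^{-m-1}$.

Then $h$ prefers the action of $g$, and $g$ prefers $1$ exactly when $p_m=1$ or $h=1$. While $h=0$, the core behaves as before. While $h=1$, every other coordinator prefers $1$. Moreover, $\theta_i\le w_i/2$ now holds for every player.

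**Step V: threshold $1/2$.** Add two coordinators $b,b'$. Link $b$ to each earlier player $i$ with weight $w_i-2\theta_i\ge0$, where $w_i$ is the degree after Step IV. Link $b$ to $b'$ with weight one more than the sum of these weights. Give every player the threshold $r_i=1/2$.

Each of $b,b'$ prefers the action of the other. When $b=1$, the quantity $w_i^1-\theta_i^1$ of an earlier player, expressed in the weights of Step IV, is
$$w_i^1+(w_i-2\theta_i)-\tfrac12(2w_i-2\theta_i)=w_i^1-\theta_i.$$
So she behaves as in Step IV. At $(y,z)=(\mathbf1,\mathbf0)$ every coordinator prefers $1$, which shows that $\mathcal A^*=\{0,1\}$. The whole construction takes polynomial time.

Suppose that $k$ pebbles suffice. From any configuration, let $b'$ adopt the action of $b$. Since the game is invariant under exchanging the two actions, we may assume $b=b'=1$. If $g=h=0$, use (Y) to pebble the target and then raise $g$. We can now raise $h$, and then all other coordinators. By Lemma 1, $\mathcal N_c$ is reachable.

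Suppose that $k$ pebbles do not suffice. Start the core as in (N), with $b=b'=1$ and $g=h=0$. None of $p_m,g,h$ can be the first of the three to switch to $1$. So $g=0$ and $b=1$ forever, and $\mathcal N_c$ is not reachable. ∎

### Proof of Proposition 3

Perform a sweep toward $+1$, leaving a set $U_-$ at $-1$. Then perform a sweep toward $-1$, leaving a set $U_+$ at $+1$. The two sets are disjoint, and their members have the stated preferences. Hence one of them misses $\mathcal R$, and the corresponding sweep ended at a consensus on $\mathcal R$.

For the last assertion, suppose that such sets $U_\pm$ exist and both meet $\mathcal R$. Put $A_\pm=U_\pm\cap\mathcal R$. Then
$$w_i^{A_\pm}\pm h_i^\pm>w_i^{\mathcal R\setminus A_\pm}\qquad(i\in A_\pm).$$
Start from $\mathcal R_+=A_+$, and repeatedly add any node of $\mathcal R\setminus(A_-\cup\mathcal R_+)$ that satisfies $w_i^{\mathcal R_+}+h_i^+\ge w_i^{\mathcal R\setminus\mathcal R_+}$. When this stops, put $\mathcal R_-=\mathcal R\setminus\mathcal R_+$.

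The inequalities defining a decomposition hold on $\mathcal R_+$ and on $A_-$, because $W$ is nonnegative on $\mathcal R\times\mathcal R$. On $\mathcal R_-\setminus A_-$ they follow from the stopping rule and $h_i^-\le h_i^+$. So $\mathcal R$ is not $(h^-,h^+)$-indecomposable. ∎
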